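# Tight f-Divergence Bounds on the Sum of Accuracy Mismatches at Separated Training Set Sizes

Claude

*Autonomous unpublished manuscript*

***Abstract*—A joint model of $N$ labelled samples defines one classifier for every training set size. The accuracy mismatch of each classifier, its error minus the Bayes error, obeys the tight f-divergence bound of Schlüter et al. We determine how far this bound can be improved when $H$ sizes are considered together, for exchangeable distributions on arbitrary finite observation sets. The chain rule controls only the sum of the squared mismatches. For two classes, we show that the bound for a single decision holds for the sum of the mismatches themselves and remains tight, up to a term that vanishes as the gaps between the sizes grow. This requires $f$ to be smooth near 1 with $f''(1)>0$, and the sum to lie below a threshold depending on $f$ and $H$. For the Kullback-Leibler distance, the threshold is at least $21/29$ for all $H$. For $K$ classes, the leading constant for the Kullback-Leibler and $\chi^2$ distances grows by a factor of at most $\sqrt{\tfrac43(1-K^{-2})}$, which is sharp if $K$ is a power of two and $H\ge\log_2K$. For equally spaced sizes with mismatch $\delta\le1/4$ each, the least possible Kullback-Leibler distance is of order $\min\{H^2\delta^2,H\delta,N\delta^2\}$, whereas the chain rule gives $H\delta^2$.**

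## I. Introduction

A classifier that uses a model in place of the true distribution makes more errors than the Bayes rule. Following Ney [2], Schlüter et al. [1] bounded this accuracy mismatch in terms of any f-divergence and showed that their bound is attained. For a single decision, it can therefore be improved only under further assumptions, such as the small Bayes error assumed in [3], [4]. Many models, however, are used for more than one decision. A Bayesian learner or an in-context classifier specifies a joint distribution of many labelled samples and is evaluated along a whole learning curve. The bound of [1] then applies at every training set size, with the same divergence.

This work asks how large the mismatches at several sizes can be at the same time. Sec. II reviews the known bounds. Sec. III proves that at well-separated sizes the mismatches share one additive budget. For two classes and small sums, this budget is exactly the one that [1] allows a single decision. Sec. IV discusses particular divergences, equally spaced sizes and Bayesian learners.

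## II. Existing Classification Error Bounds

Consider samples $Z_n=(X_n,C_n)$, $n=1,\dots,N$, with observations in a finite set $\mathcal X$ and labels in a set of $K\ge2$ classes. The true distribution $p$ and the model $q$ of $Z_1^N$ are assumed to be *exchangeable*, i.e. invariant under permutations of the samples, with $p\ll q$. Write $u=p/q$. For a convex $f$ with $f(1)=0$, let

$$D_f=E_qf(u),\qquad B_f(s)=\tfrac12\big(f(1+s)+f(1-s)\big).$$

For $f(u)=u\log u$, with natural logarithms, we write $D$ and $B$. For $f(u)=u^2-1$ we write $\chi^2$, and $B_f(s)=s^2$.

At training set size $k<N$, the Bayes rule maximizes $p(C_N=c\mid Z_1^k,X_N)$ over $c$, and the model rule maximizes $q(C_N=c\mid Z_1^k,X_N)$. The accuracy mismatch $\Delta_k$ is the difference of their success probabilities under $p$.

Our bounds hold however ties are broken. In the examples, ties are broken against the model. As in [1], an arbitrarily small perturbation enforces this, here by replacing $q$ with $(1+\epsilon)q-\epsilon p$.

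Theorem 1 of [1] and data processing give

$$D_f\ge B_f(\Delta_k)\quad\text{for each }k. \tag{1}$$

Combining the bound of [1] with the chain rule and Jensen's inequality gives

$$D\ge\sum_kB(\Delta_k)\ge\tfrac12\sum_k\Delta_k^2. \tag{2}$$

Chain rule bounds of this kind are the standard tool of universal prediction [5]–[7]. They also underlie excess risk bounds for Bayesian learning [8]. We know of no stronger constraint on several mismatches in terms of $D$ alone.

For sequential prediction without exchangeability, the first inequality in (2) is attained by independent labels that are fair under $q$ and have biases $\Delta_k$ under $p$. For exchangeable distributions, it can be far from tight. To state this, fix sizes $0\le k_1<\dots<k_H<k_{H+1}:=N$ and put

$$S=\sum_{j=1}^H\Delta_{k_j},\qquad g_j=k_{j+1}-k_j,\qquad \Gamma=\sum_{j=1}^H\frac1{g_j}.$$

Ineq. (2) yields $S\le\sqrt{2HD}$. The factor $H$ will be replaced by a constant whenever $\Gamma$ and $D$ are bounded.

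## III. Error Bounds for Several Training Set Sizes

*Theorem 1:* Let $K=2$.

(a) Let $f$ be twice continuously differentiable near 1, with $f''(1)>0$. There are $s_0=s_0(f,H)>0$ and $\kappa=\kappa(f)$ such that every exchangeable pair satisfies

$$D_f\ge\tfrac12\big(f(1+s)+f(1-s)\big)\quad\text{for }\ 0\le s\le\min\big\{s_0,\ S-\sqrt{\kappa\Gamma D_f}\big\}. \tag{3}$$

For every $H$, one may take $(s_0,\kappa)=(21/29,\,2)$ for the Kullback-Leibler distance and $(s_0,\kappa)=(1,1)$ for $\chi^2$.

(b) Let the sizes be arbitrary, and let $\delta_j\ge0$ have sum $s\le1$. There is an exchangeable pair, on a suitable finite $\mathcal X$, with $\Delta_{k_j}=\delta_j$ for all $j$ and $D_f=B_f(s)$ for all $f$.

Thus, for $s\le s_0$, the least divergence compatible with mismatches $\delta_1,\dots,\delta_H$ tends to $B_f(\delta_1+\dots+\delta_H)$ as $\Gamma\to0$.

*Theorem 2:* Let $c_K=\frac43(1-K^{-2})$. Every exchangeable pair with $K$ classes satisfies

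$$S\le\big(\sqrt{c_K}+\sqrt\Gamma\big)\sqrt{\chi^2}, \tag{4}$$

$$S\le\big(\sqrt{c_K}+\sqrt\Gamma\big)\sqrt{2D}+3D. \tag{5}$$

If $K=2^L$ and $H\ge L$, then $c_K$ cannot be decreased in either inequality. Specifically, for all sizes and $0<t\le1/2$ there is a pair, on a suitable finite $\mathcal X$, with

$$S\ge tc_K,\qquad \chi^2=t^2c_K,\qquad 2D=t^2c_K(1+O(t)).$$

*Proof:* The proof of both theorems has three parts. Subsection A replaces the test label by the model's own posterior at a later size. Subsections B–D bound what can be gained by betting against this posterior whenever the model makes a decision. Subsection E constructs the extremal pairs.

Several tools are borrowed. The averaging in A is related to the pinning lemma [10], and the potential functions follow Burkholder's method [11]. The limited ability of beliefs to oscillate is also studied in [9]. The examples use a standard secret sharing scheme [13].

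We assume $p\ne q$ and repeatedly use the entropy inequality

$$E_pF\le D+\log E_qe^F. \tag{6}$$

### A. Reduction to a Martingale

Let $\mathcal F_m=\sigma(Z_1^m,X_N)$ and $\pi_m(c)=q(C_N=c\mid\mathcal F_m)$ for $m<N$. Under $q$, the vectors $\pi_m$ form a martingale. Let $a_j$ be the model decision and $b_j$ the Bayes decision at size $k_j$. For deterministic indices $k_j\le m_j<k_{j+1}$, define

$$G=\sum_j\big(1\{C_N=b_j\}-1\{C_N=a_j\}\big),\qquad Y_j=\pi_{m_j}(b_j)-\pi_{m_j}(a_j),\qquad W=\sum_jY_j.$$

Then $E_pG=S$ and $|G|,|W|\le H$.

*Lemma 1:* Let $v$ be a permutation invariant function of $Z_1^N$. The indices $m_j$ can be chosen so that

$$E_q[v(G-W)]\le\sqrt{\Gamma\,E_q(v-1)^2}.$$

For $v=u$, the same indices also give $S-E_pW\le\sqrt{2\Gamma D}$.

*Proof:* For $k_j\le m<k_{j+1}$, let

$$R_m=1\{C_N=b_j\}-1\{C_N=a_j\}-\pi_m(b_j)+\pi_m(a_j).$$

This is a function of $Z_1^m$ and $Z_N$. Let $R'_m$ be the same function with $Z_{m+1}$ in place of $Z_N$. Exchangeability gives $E_q[vR_m]=E_q[vR'_m]$. Choose $m_j$ to minimize this value within its block. Then

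$$E_q[v(G-W)]\le E_q[vR],\qquad R=\sum_j\frac1{g_j}\sum_{m=k_j}^{k_{j+1}-1}R'_m.$$

Given $Z_1^m$ and $X_{m+1}$, the variable $R'_m$ has $q$-mean zero and lies in an interval of length 2. So $R$ is a sum of martingale differences, with $E_qR=0$ and $E_qR^2\le\Gamma$. The first claim follows by Cauchy-Schwarz.

Hoeffding's lemma gives $E_qe^{\lambda R}\le e^{\lambda^2\Gamma/2}$. The second claim follows from (6) with $F=\lambda R$, optimized over $\lambda>0$. ∎

The bounds on $W$ below hold for every choice of indices.

### B. A Potential Function for Two Classes

*Lemma 2:* Let $K=2$, and let $\phi,\bar\phi,\beta$ be functions on $[-H,H]$ with $0\le\bar\phi-\phi\le\beta$. Put $U(w,y)=|y|\phi(w)+(1-|y|)\bar\phi(w)$. If

$$U(w+y,y)\le\bar\phi(w)+y\beta(w)\qquad(|w|\le H-1,\ |y|\le1), \tag{7}$$

then $E_q\phi(W)\le\bar\phi(0)$.

*Proof:* Let $M_m=\pi_m(1)-\pi_m(0)$ and $W_j=Y_1+\dots+Y_j$. The function $U$ is even and concave in $y$, and lies between $\phi(w)$ and $\bar\phi(w)$. We claim that

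$$E_q[U(W_j,M_{m_j})\mid\mathcal F_{k_j}]\le U(W_{j-1},M_{k_j}).$$

If $a_j=b_j$, this is Jensen's inequality. Otherwise $Y_j=\pm M_{m_j}$, with an $\mathcal F_{k_j}$-measurable sign. Since $a_j$ maximizes $\pi_{k_j}$, the conditional mean of $Y_j$ is $-|M_{k_j}|$. By (7), the left side is at most $\bar\phi(W_{j-1})-|M_{k_j}|\beta(W_{j-1})$. The claim follows from $\beta\ge\bar\phi-\phi$.

Jensen's inequality also gives $E_qU(W_j,M_{k_{j+1}})\le E_qU(W_j,M_{m_j})$ for $j<H$. Chaining these inequalities proves the lemma. ∎

For increasing convex $\phi$ on $[-H-1,H+1]$, the condition $0\le\bar\phi-\phi\le\beta$ is met by

$$\bar\phi(w)=\tfrac12\big(\phi(w+1)+\phi(w-1)\big),\qquad\beta(w)=\tfrac12\big(\phi(w+1)-\phi(w-1)\big). \tag{8}$$

*Lemma 3:* With the choice (8), Ineq. (7) holds in each of the following cases:

(i) $\phi$ is twice continuously differentiable and $0<\max\phi''\le3\min\phi''$.

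(ii) $\phi(w)=e^{\lambda w}$ with $0<\lambda\le\log(5/2)$.

*Proof:* Equality holds at $y=-1,0,1$.

(i) By reflection, assume $0<y<1$. Subtract $\phi(w+y)$ from both sides of (7). By Taylor's formula, the left and right sides become

$$\frac{1-y}2\int(1-|t-y|)_+\,\phi''(w+t)\,dt,\qquad\frac12\int_{-1}^1(1+\min\{t,y\})(1-\max\{t,y\})\,\phi''(w+t)\,dt.$$

The right side minus the left side is $\frac{1-y}2\int\nu(t)\phi''(w+t)\,dt$, where

- $\nu(t)=\min\{1+t,y\}$ on $[-1,y]$,
- $\nu$ falls linearly from $y$ to $-y$ on $[y,1]$,
- $\nu(t)=t-1-y$ on $[1,1+y]$, and $\nu=0$ elsewhere.

The negative part of $\nu$ has mass $y(1+y)/4\le y/2$, and $\int\nu=y$. So the positive part has at least three times the mass of the negative part, and the integral is nonnegative.

(ii) With $\alpha=\cosh\lambda$, Ineq. (7) reads

$$e^{\lambda y}(\alpha-(\alpha-1)|y|)\le\alpha+y\sinh\lambda.$$

It suffices that the left side be convex on $[-1,0]$ and on $[0,1]$. On $[-1,0]$, its second derivative is a sum of positive terms. On $[0,1]$, the second derivative is at least $\lambda e^{\lambda y}(\lambda-2(\cosh\lambda-1))$. The last factor is concave in $\lambda$, vanishes at 0, and equals $\log2.5-0.9>0$ at $\lambda=\log2.5$. ∎

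### C. Lower Bound on the f-Divergence for Two Classes

For the Kullback-Leibler distance, let $0<s\le21/29$ and $\lambda=\operatorname{artanh}s\le\log(5/2)$. Lemmas 2 and 3(ii) give $E_qe^{\lambda W}\le\cosh\lambda$. By (6) and Lemma 1,

$$D\ge\lambda\big(S-\sqrt{2\Gamma D}\big)-\log\cosh\lambda.$$

Since $\lambda s-\log\cosh\lambda=B(s)$, this proves (3). The claim for $\chi^2$ is (4) with $c_2=1$, which is proved in Subsection D.

For general $f$, subtracting a multiple of $u-1$ changes neither $D_f$ nor $B_f$, so assume $f'(1)=0$. Fix $r\in(0,1)$ such that $\frac12f''(1)\le f''\le\frac32f''(1)$ on $[1-r,1+r]$. Put

$$v=\min\{u,1+r\},\qquad\kappa=\frac4{r^2f''(1)}.$$

On this interval $f(u)\ge\frac14f''(1)(u-1)^2$, and outside it $f(u)\ge\frac14f''(1)r^2$. Hence $(v-1)^2\le\kappa f(u)$.

For $0<s<r$, define $\mu$ and $\lambda>0$ by $\mu\pm\lambda=f'(1\pm s)$, and let

$$\phi(w)=\sup_{x\ge0}\big(x(\mu+\lambda w)-f(x)\big).$$

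Choose $s_0<r$ so small that $f'(1-r)<\mu+\lambda w<f'(1+r)$ whenever $s\le s_0$ and $|w|\le H+1$. On this range the maximizer $x$ lies in $(1-r,1+r)$, $\phi$ is increasing, and $\phi''=\lambda^2/f''(x)$. Lemmas 2 and 3(i) therefore give

$$E_q\phi(W)\le\tfrac12\big(\phi(1)+\phi(-1)\big)=\mu+\lambda s-B_f(s).$$

Now decompose

$$\mu+\lambda S=E_q[v(\mu+\lambda W)]+\lambda E_q[v(G-W)]+E_q[(u-v)(\mu+\lambda G)].$$

The first term is at most $E_qf(v)+E_q\phi(W)$, by the definition of $\phi$. The second is at most $\lambda\sqrt{\kappa\Gamma D_f}$, by Lemma 1. In the third,

$$(u-v)(\mu+\lambda G)\le(u-v)f'(1+r)\le f(u)-f(v).$$

Adding these bounds yields

$$D_f\ge B_f(s)+\lambda\big(S-\sqrt{\kappa\Gamma D_f}-s\big),$$

which proves Theorem 1(a).

### D. A Potential Function for K Classes

Let $\psi(\pi)=\frac43\big(1-\max_c\pi(c)^2\big)$. This function is concave, with $0\le\psi\le c_K$. Define

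$$\rho_j=\psi(\pi_{k_j})-E_q[\psi(\pi_{m_j})\mid\mathcal F_{k_j}]\ge0,\qquad A=\sum_j\rho_j.$$

Since $\psi(\pi_m)$ is a nonnegative supermartingale,

$$E_q\Big[\sum_{i\ge j}\rho_i\Bigm|\mathcal F_{k_j}\Big]\le c_K. \tag{9}$$

Fix $j$, and let $E$ denote $q$-expectation given $\mathcal F_{k_j}$. Put

$$x=\pi_{k_j}(a_j),\qquad y=\pi_{m_j}(b_j),\qquad z=\pi_{m_j}(a_j).$$

Then $Y_j=y-z$, $Ez=x$ and $EY_j=-\gamma$ for some $\gamma\ge0$. Since $x=\max_c\pi_{k_j}(c)$, we also have $\rho_j\ge\frac43(E\max\{y,z\}^2-x^2)$. The constant $4/3$ comes from the identity

$$\tfrac43\big[\max\{y,z\}^2-x(y+z)+x^2\big]=(y-z)^2+\tfrac43\min\{y,z\}\,|y-z|+\tfrac13(y+z-2x)^2. \tag{10}$$

Dropping the last two terms and taking expectations gives

$$EY_j^2\le\rho_j+\tfrac43x\gamma. \tag{11}$$

*Proof of (4).* We claim that $E(w+Y_j)_+^2\le w_+^2+\rho_j$ for every real $w$. For $w\ge2x/3$, this follows by expanding $(w+Y_j)^2$ and using (11). For $w<2x/3$, it follows by taking expectations in

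$$(w+Y_j)_+^2-w_+^2\le\tfrac43\big[\max\{y,z\}^2-2xz+x^2\big].$$

To check this inequality, first let $Y_j\le0$. Then the left side is nonpositive and the right side is $\frac43(z-x)^2$. If $Y_j>0$, the left side is at most $Y_j^2+\frac43xY_j$, and (10) applies.

Iterating the claim and using (9) gives $E_q(w+W)_+^2\le w^2+c_K$. By Cauchy-Schwarz,

$$E_pW\le\sqrt{(1+\chi^2)(w^2+c_K)}-w.$$

At $w=\sqrt{c_K/\chi^2}$, the right side equals $\sqrt{c_K\chi^2}$. Lemma 1 with $v=u$ now gives (4).

*Proof of (5).* For $0<\lambda<1$, the number $h=e^\lambda-1-\lambda$ satisfies $h\le\frac34\lambda$ and $h\le\frac{\lambda^2}{2(1-\lambda)}$. Since $Y_j\le1$, we have $e^{\lambda Y_j}\le1+\lambda Y_j+hY_j^2$. By (11),

$$Ee^{\lambda Y_j}\le1-\lambda\gamma+h\big(\rho_j+\tfrac43\gamma\big)\le e^{h\rho_j}.$$

Hence $E_qe^{\lambda W-hA}\le1$. For $\alpha\ge0$, the infimum of $\frac D\lambda+\frac{\alpha\lambda}{2(1-\lambda)}$ over $0<\lambda<1$ is $\sqrt{2\alpha D}+D$. So (6) gives

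$$E_pW\le\sqrt{2D\,E_pA}+D.$$

To bound $E_pA$, we use the energy inequality [12]. We have $A^n\le n!\sum_{j_1\le\dots\le j_n}\rho_{j_1}\cdots\rho_{j_n}$. Applying (9) to the indices from last to first gives $E_qA^n\le n!\,c_K^n$. Therefore

$$\log E_qe^{\lambda A/c_K}\le-\log(1-\lambda)\le\lambda+\frac{\lambda^2}{2(1-\lambda)}.$$

Using (6) and the same infimum,

$$E_pA\le c_K\big(1+\sqrt{2D}+D\big)\le c_K\big(1+\sqrt D\big)^2.$$

Thus $E_pW\le\sqrt{2c_KD}+(1+\sqrt{2c_K})D$. Since $1+\sqrt{8/3}<3$, Lemma 1 gives (5).

### E. Extremal Distributions

The examples release information at prescribed training set sizes. Start from labels $C_1,\dots,C_N$ and one *message* for each nonempty $T\subseteq\{1,\dots,N\}$. Messages are bit strings of a common length, with unspecified bits set to zero.

Independently for each $T$, split its message into $|T|$ shares, uniformly distributed subject to their sum modulo 2 being the message. Give one share to each $n\in T$. The observation $X_n$ consists of the index $n$ and all its shares. Finally, shuffle the samples uniformly.

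Applying this procedure under both $p$ and $q$ gives an exchangeable pair, with the same f-divergences as the distributions of labels and messages. An incomplete set of shares is uniform and independent of everything else. So at size $k$, the classifier learns exactly the training labels and the messages of all subsets of the $k+1$ indices it sees.

*Example 1 (Theorem 1(b)).* For $s=0$, take $p=q$. Otherwise, draw independently:

- fair binary labels;
- an index $J$ that equals $j$ with probability $\delta_j/s$;
- a bit $\xi$ with $q(\xi=0)=\frac12$ and $p(\xi=0)=\frac{1+s}2$.

Every singleton message contains $J$. If $|T|=k_J+1$, the message of $T$ contains $\xi\oplus\bigoplus_{n\in T}C_n$. The bit $\xi$ can be recovered from the labels and messages, and only its distribution differs between $p$ and $q$. Hence $D_f=B_f(s)$.

Below size $k_J$, both posteriors of the test label are uniform. Above size $k_J$, a parity among the training samples reveals $\xi$, and another parity then reveals the test label. In both cases there is no mismatch.

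At size $k_J$, the only visible parity involves the test label. All visible data are independent of $\xi$, and the test label is $\xi$ plus a known bit. This is the extremal configuration of [1]: the model has a tie, and the mismatch is $s$. Averaging over $J$ gives $\Delta_{k_j}=\delta_j$.

*Example 2 (sharpness in Theorem 2).* Let each label consist of $L$ independent fair bits. For $j\le L$ and $|T|=k_j+1$, the message of $T$ is a secret bit $\xi_j$ plus the parity of the $j$-th label bits in $T$. The secrets are independent of the labels and uniform under $q$. Under $p$, they have density $u_L$ relative to the uniform distribution, where

$$u_j=1+\sum_{i\le j}\theta_i(-1)^{\xi_i},\qquad\theta_i=t\,2^{i-L}.$$

These densities are positive because $\sum_i\theta_i<2t\le1$.

At size $k_j$, the secrets $\xi_1,\dots,\xi_{j-1}$ and the first $j-1$ bits of the test label are known. Its $j$-th bit is $\xi_j$ plus a known bit, and its remaining bits are fair. So the model has a tie among $2^{L-j+1}$ classes. Their true posterior probabilities are $2^{j-L-1}(1\pm\theta_j/u_{j-1})$.

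Since $E_p[1/u_{j-1}]=1$, it follows that $\Delta_{k_j}=2^{j-L}\theta_j=t\,4^{j-L}$. Hence $S\ge tc_K$ and $\chi^2=\sum_j\theta_j^2=t^2c_K$. Finally, $|u-1|<2t$ gives $2D=\chi^2(1+O(t))$.

This completes the proof of Theorems 1 and 2. ∎

## IV. Exemplary Bounds

### A. Kullback-Leibler

Consider two classes and $H$ equal mismatches $\delta$ with $H\delta\le21/29$. As $\Gamma\to0$, the least divergence tends to $B(H\delta)$. Since $B(s)/s^2$ is increasing, this is at least $H$ times the bound $HB(\delta)$ given by (2).

For large sums, the growth becomes linear, as the next example and proposition show.

*Example 3.* Let $0<\eta<1$. The labels are independent bits with distribution $P(0)=\frac{1+\eta}2$, $P(1)=\frac{1-\eta}2$. An independent index $J$ equals $H+1$ under $p$. Under $q$, it equals $j\le H$ with probability $\eta(1-\eta)^{j-1}$, and $H+1$ otherwise.

If $|T|=k_j+1$, the message of $T$ contains a bit. This bit is the parity of the labels in $T$ if $J=j$, and an independent fair bit otherwise. If $|T|=k_j+2$, the message contains the flag $1\{J=j\}$.

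At size $k_j$, on data drawn from $p$, the flags tell the model exactly that $J\ge j$. The single visible bit for $j$, read as a parity, points to a test label $c^*$. This label is fair under $p$. The true posterior is $P$, and the model posterior is proportional to

$$P(c)\Big[\eta\,1\{c=c^*\}+\frac{1-\eta}2\Big].$$

If $c^*=0$, the model makes the Bayes decision. If $c^*=1$, it has a tie. Hence $\Delta_{k_j}=\eta/2$ for all $j$. Since $q\ge(1-\eta)^Hp$, we have $D\le-H\log(1-\eta)$.

*Proposition 1:* For two classes and $0<\lambda<2$, every exchangeable pair satisfies

$$D\ge\lambda\big(S-\sqrt{2\Gamma D}\big)-\log\alpha,\qquad\alpha=\frac{1+e^\lambda}{2-\lambda}.$$

*Proof:* Apply Lemma 2 with $\phi(w)=e^{\lambda w}$, $\bar\phi=\alpha\phi$ and $\beta=(\alpha-1)\phi$. Ineq. (7) becomes

$$e^{\lambda y}(\alpha-(\alpha-1)|y|)\le\alpha+(\alpha-1)y,$$

which is clear for $y\le0$. For $0<y<1$, the bound $e^{2y}\le\frac{1+y}{1-y}$ and the weighted AM-GM inequality give $e^{\lambda y}(1-y)\le1+(\lambda-1)y$. This extends to $y=1$. The left side is therefore at most

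$$\alpha+\alpha(\lambda-1)y+e^\lambda y=\alpha+(\alpha-1)y.$$

Ineq. (6) and Lemma 1 complete the proof. ∎

Example 3 has $D\le-H\log(1-2S/H)$, which tends to $2S$ as $H\to\infty$. So for two classes, letting $\Gamma\to0$ and then $H\to\infty$, the least divergence is $(2+o(1))S$ as $S\to\infty$. In particular, (5) needs a term linear in $D$.

### B. Equally Spaced Sizes

*Corollary 1:* Let $K\ge2$, let $H$ divide $N$, and let $k_j=(j-1)N/H$ and $0<\delta\le1/4$. Let $\Psi$ be the infimum of $D$ over all finite $\mathcal X$ and all exchangeable pairs with $\Delta_{k_j}\ge\delta$ for every $j$. Then

$$\frac1{24}\le\frac{\Psi}{\min\{H^2\delta^2,\ H\delta,\ N\delta^2\}}\le3.$$

*Proof:* Here $\Gamma=H^2/N$, so (5) gives

$$H\delta\le\sqrt{8D/3}+H\sqrt{2D/N}+3D.$$

One of the three terms is at least $H\delta/3$, which yields the lower bound. The upper bound follows from three pairs.

- If $H\delta\le1$, Example 1 has $D=B(H\delta)\le H^2\delta^2$. If $H\delta>1$, this term is not the minimum.
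- Example 3 with $\eta=2\delta$ has $D\le-H\log(1-2\delta)\le3H\delta$.
- Take a constant observation and independent binary labels that are fair under $q$, with $p(C_n=0)=\frac{1+\delta}2$. Then $\Delta_k=\delta$ for all $k$, and $D=NB(\delta)\le N\delta^2$. ∎

The last pair has $S/\sqrt{2\Gamma D}\to1$ as $\delta\to0$. Since $\Gamma$ can be arbitrarily large, the coefficient of $\sqrt\Gamma$ in (5) is also optimal.

### C. Reversed Kullback-Leibler, Hellinger and Total Variation

Theorem 1 covers the reversed Kullback-Leibler and Hellinger distances. For these, $s_0$ must depend on $H$. More generally, suppose that $f'(\infty)=\lim_{u\to\infty}f(u)/u$ is finite.

Let all observations carry a common flag, which is set with probability $\eta$ under $p$ and $\epsilon$ under $q$. Without the flag, all labels are 0. With the flag, they follow the last pair in the proof of Corollary 1, with $\delta=1/2$. Then $\Delta_k=\eta/2$ for all $k$, and

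$$D_f\to f(1-\eta)+\eta f'(\infty)\qquad(\epsilon\to0).$$

Taking $\eta=2s/H$ keeps $S=s$, while this limit tends to 0 as $H\to\infty$, whatever the gaps.

For the total variational distance $V$, given by $f(u)=|u-1|$, the limit is $4s/H$. Hence the bound $\Delta_k\le V$ of [1] fails for the sum when $H\ge5$, even for arbitrarily small $s$. The regularity assumption in Theorem 1(a) therefore cannot simply be dropped.

### D. Bayesian Learners

Let the samples be i.i.d. given a parameter $\theta$. Let $p$ and $q$ arise from a true prior and a model prior at Kullback-Leibler distance $D_0$. Then $D\le D_0$ for every $N$, and $\Delta_k$ does not depend on $N$. The last gap may therefore be taken infinite. Ineq. (5) gives, for any number of classes,

$$\sum_{j\ge0}\ \max_{2^j\le k<2^{j+1}}\Delta_k\le6\big(\sqrt{D_0}+D_0\big). \tag{12}$$

To see this, apply (5) separately to the maximizers with even and with odd $j$. Their gaps exceed $2^{j+1}$, so $\Gamma\le2/3$ and $\Gamma\le1/3$, respectively. Ineq. (2) shows only that these maxima are square summable. If the true parameter is fixed and has model prior mass $w>0$, then (12) holds with $D_0=\log(1/w)$.

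Examples 1–3 can be realized by Bayesian learners with arbitrarily small loss. Build the example with $M\gg N^2$ samples, let $\theta$ be this list, and draw from it with replacement. The priors have the divergence of the example. With probability at least $1-N^2/M$ no index repeats, and the posteriors are then those computed above.

## V. Conclusion

The bound of [1] cannot be improved for one decision. For exchangeable distributions with two classes, a regular $f$ and small sums, the same bound governs the sum of the mismatches at widely separated training set sizes, and it is again attained. With more classes, the leading constant for the Kullback-Leibler and $\chi^2$ distances increases by at most the factor $2/\sqrt3$, which is optimal as the number of classes grows. The exact Kullback-Leibler curve for intermediate sums remains open, as does the optimal constant when $K$ is not a power of two.
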